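\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\Var}{Var}

\title{A Sharp Threshold for Sequential Defaulting\\ in Random Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of loans and credit default swaps in which banks announce defaults one at a time and may later recover. Specially built networks are known to keep this process running for an exponential time. We determine when typical networks do so. In our model, each of $n$ banks has a bounded number of positions on uniformly random banks, swaps are paid by a safe counterparty, defaulting banks pay nothing, and announcements come in random order. We assume that the mean-field equation for the fraction of defaults has a unique solution.

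Let $\lambda$ be the expected number of positions that are decisive for a bank's solvency at this solution. If $\lambda<1$, then all but an arbitrarily small fraction of the banks are settled after $O(n)$ announcements, and the outcome hardly depends on the random order. If $\lambda>1$, then a constant fraction of the banks contradict their own balance sheets throughout the first $e^{\Omega(n)}$ announcements, although there are states in which only $o(n)$ banks do. Above the threshold, every distributed protocol with a bounded number of rounds also fails to clear the network. The threshold cannot be exceeded with loans alone, while two unit swaps per bank can be enough to exceed it.
\end{abstract}

\section{Introduction}

Banks are exposed to each other's failures in two directions. A lender loses money when its debtor defaults, whereas the holder of a credit default swap (CDS) gains money when the reference entity defaults. After a shock, one would like to know which banks survive once all of these gains and losses are accounted for.

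Papp and Wattenhofer \cite{PW} studied this question as a process: in each step, one bank looks at the current announcements of the others and corrects its own. They showed that the process can loop forever, that its outcome can depend heavily on the ordering, and that some networks stabilize only after exponentially many steps. Their examples are built by hand, and the exponential one implements a binary counter. This leaves open whether such behavior is a concern in a market that nobody has designed.

For loans, typical behavior is well understood through the theory of default cascades on random graphs \cite{GK,ACM}. That theory relies on the fact that the set of defaulting banks only grows. With CDSs, a bank can default and recover many times. Does a large random network still settle? If it does not, is this because it has no consistent state, or because the banks cannot find one? Would a different update rule help?

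We answer these questions for sparse random networks with zero recovery, a safe CDS counterparty and a uniformly random ordering. The answers depend on a single number $\lambda$, the expected number of positions of a bank that would, on their own, change whether it is solvent. For this summary, assume that the mean-field equation for the fraction of defaults has a unique solution, at which $\lambda$ is evaluated. The following holds with high probability.

\begin{itemize}
\item \textit{Below the threshold}: If $\lambda<1$, then for every $\eps>0$, at most $\eps n$ banks change their status after the first $O(n)$ announcements. Two independent random orderings agree on all but $\eps n$ banks (Theorem~\ref{th:sub}).
\item \textit{Above the threshold}: If $\lambda>1$, then at each of the first $e^{\Omega(n)}$ steps, $\Omega(n)$ banks have an announcement to make (Theorem~\ref{th:super}). This is our main result. The obstacle lies in the dynamics, since the network has a state in which only $O(\sqrt{n\log n})$ banks are inconsistent (Theorem~\ref{th:exist}).
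\end{itemize}

The same threshold applies when the update rule is replaced.

\begin{itemize}
\item \textit{Other clearing rules}: If $\lambda>1$, then no distributed protocol with a bounded number of rounds can, with high probability, bring the fraction of inconsistent banks below a fixed positive constant (Theorem~\ref{th:local}).
\end{itemize}

Long and short positions cancel in the equation for the number of defaults, but they add up in $\lambda$. Thus net exposure governs how many banks are in default, while gross exposure governs whether the market settles on which banks these are.

For unit-weight networks, our model coincides with the proportional model of \cite{PW}. Suppose that every bank has no funds, owes one unit, and holds two unit CDSs on random banks. This network is already above the threshold (Corollary~\ref{cor:unit}).

\section{Related Work}

The clearing model for debts is due to Eisenberg and Noe \cite{EN}. Schuldenzucker, Seuken and Battiston added CDSs and proved that approximate clearing is PPAD-complete \cite{SSB}. Later work made the inapproximability constants explicit \cite{IKV,DHK} and then sharp \cite{Cer}. These results, like those on the sequential process in \cite{PW}, concern worst-case networks.

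Cascades on random loan networks were studied by Gai and Kapadia \cite{GK} and analyzed rigorously by Amini, Cont and Minca \cite{ACM}; see also \cite{Ben}. We take the zero-recovery assumption from this literature. Heise and K\"uhn \cite{HK} use statistical mechanics to study losses in random networks with CDSs over a finite horizon.

Mathematically, our process is a random Boolean network \cite{Kau} with asynchronous updates \cite{HB}. In that field $\lambda$ is called the average sensitivity \cite{SK}, and a transition from order to chaos at $\lambda=1$ was predicted by Derrida and Pomeau \cite{DP}. Their annealed approximation redraws the network in every step. On a fixed sparse network, such calculations are valid until the dependencies close cycles, which takes logarithmic time \cite{DGZ}. Lynch \cite{Lyn} proved rigorous results around the threshold for synchronous updates. Chatterjee and Durrett \cite{CD} and Mountford and Valesin \cite{MV} proved exponential persistence for a contact process that approximates a Boolean network by tossing fresh coins in place of its functions.

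In our setting, both the graph and the functions stay fixed, and we follow the process for an exponential time. To our knowledge, no such persistence theorem was known down to $\lambda=1$. Our proofs work for any distribution of Boolean functions of bounded arity, so they also cover Kauffman's model with random asynchronous updates. We borrow two techniques: three-valued simulation of asynchronous circuits \cite{Eic}, and the overlap gap argument of Gamarnik and Sudan \cite{GS}.

\section{Model Definition}

\subsection{Banks and contracts}

There is a set $B$ of $n$ banks. A \textit{state} is a vector $x\in\{0,1\}^B$, where $x_v=1$ means that $v$ is currently announced to be in default. A defaulting bank pays nothing, so the recovery rate of $v$ is $1-x_v$.

Bank $v$ has a \textit{capital} $c_v\in\mathbb{R}$, which equals its assets minus its liabilities when no bank is in default. After a shock, this may be negative. The bank also has $d$ \textit{positions}. The $i$-th position refers to a bank $u_i(v)$, called an \textit{input} of $v$, and its weight $w_{v,i}$ is the amount that $v$ loses if $u_i(v)$ defaults.

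A positive weight is a long position, such as a loan or a CDS sold by $v$. A negative weight is a short position: $v$ holds a CDS on $u_i(v)$, paid by an outside counterparty that never defaults. A position of weight $0$ is unused. The \textit{default rule} of $v$ is the function $f_v:\{0,1\}^d\to\{0,1\}$ given by
\[ f_v(\xi)=1 \iff \textstyle\sum_i w_{v,i}\,\xi_i>c_v . \]

Bank $v$ is \textit{updatable} in state $x$ if $x_v\neq f_v(x_{u_1(v)},\dots,x_{u_d(v)})$. A state with at most $\eta n$ updatable banks is an \textit{$\eta$-equilibrium}, and a state with none is an \textit{equilibrium}.

\subsection{Random networks}

A \textit{market} is a fixed number $d\ge1$ together with a fixed distribution of $(c,w_1,\dots,w_d)$. In the random network, each bank draws its capital and weights from this distribution, and draws its $d$ inputs uniformly from $B$. All draws are independent. We write w.h.p.\ for a probability tending to $1$ as $n\to\infty$ with all other parameters fixed. With probability bounded away from $0$, no bank refers to itself or twice to the same bank, so our theorems remain true if this is forbidden.

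We view each position as an arc $u_i(v)\to v$, and write $\Out(X)$ for the set of banks with an input in $X$. The following properties hold w.h.p., with $C$ depending only on $d$.
\begin{enumerate}[(P1)]
\item For any fixed $h$, the banks within $h$ steps upstream of $v$ form a tree, for all but $\sqrt n$ banks $v$.
\item Every $X\subseteq B$ satisfies $|\Out(X)|\le C\sqrt{n|X|}$.
\end{enumerate}
Indeed, the expected number of exceptions in (P1) is $O(1)$. The sum of the squared out-degrees has mean and variance $O(n)$, so (P2) follows from the Cauchy--Schwarz inequality.

\subsection{Random orderings}

Initially no bank is in default. In each step, a uniformly random updatable bank announces its new status. It is convenient to generate this ordering in continuous time. Every bank has an independent Poisson clock of rate $1$, and applies its default rule whenever the clock rings. We write $x(t)$ for the state at time $t$, and $A(t)$ for the fraction of banks that are updatable.

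A short cycle can trap a few banks in an infinite loop, and such cycles can occur with constant probability. The meaningful question for a large network is therefore whether $A(t)$ becomes small.

\section{Basic Properties}

\subsection{Net and gross exposure}

Let $f$ be the default rule of a random bank, and let $X_1,\dots,X_d$ be independent bits of mean $p$. Let $\Delta_i f(X)$ be the value of $f$ with $X_i$ set to $1$, minus its value with $X_i$ set to $0$. Position $i$ is \textit{pivotal} if $\Delta_if(X)\ne0$. Define
\[ \Phi(p)=\E f(X), \qquad \lambda(p)=\sum_{i=1}^d\E\,|\Delta_if(X)| . \]
The \textit{mean-field equation} is $\Phi(p)=p$. We denote its smallest solution in $[0,1]$ by $p^*$.

\begin{definition}
A market is \textit{subcritical} if $\lambda(p^*)<1$. It is \textit{supercritical} if every fixed point $p$ of $\Phi$ satisfies $0<p<1$ and $\lambda(p)>1$.
\end{definition}

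The derivative $\Phi'(p)=\sum_i\E\,\Delta_if(X)$ counts pivotal long positions minus pivotal short positions, while $\lambda(p)$ counts their sum. If all positions are long and $p^*>0$, then $\lambda(p^*)=\Phi'(p^*)\le1$. Hence a market without short positions is never supercritical.

If $p^*$ is the only fixed point and $\lambda(p^*)\neq1$, then the market is either subcritical or supercritical. To see this, note that at a fixed point in $\{0,1\}$ all pivotal positions are long, so $\lambda=\Phi'$ there, and uniqueness forces $\Phi'(p^*)\le1$. We make no claim about markets that are neither subcritical nor supercritical.

For an example, let a fraction $q/2$ of the banks have three long unit positions and capital $3/2$, and let another $q/2$ have three short unit positions and capital $-3/2$. The remaining banks have no exposure, and half of them are insolvent. Then $\Phi\equiv1/2$ for every $q$, but $\lambda(p^*)=3q/2$. The market crosses the threshold at $q=2/3$ without any change in $\Phi$.

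We will often use the following estimate. Let $(X_i,S_i)$ be i.i.d.\ pairs of bits with means $p$ and $\sigma$, independent of $f$. Call position $i$ \textit{marked} if $S_i=1$. Whether $i$ is pivotal does not depend on $(X_i,S_i)$, so the expected number of marked pivotal positions is $\lambda(p)\sigma$. Therefore
\begin{align}
\Pr[\text{exactly one position is marked, and it is pivotal}]&\ge\lambda(p)\sigma-d^2\sigma^2, \label{eq:low}\\
\Pr[\text{a marked position is pivotal, or at least two are marked}]&\le\lambda(p)\sigma+d^2\sigma^2. \label{eq:up}
\end{align}

\subsection{Default probabilities}

Fix a network and an arbitrary initial state, so that only the clocks are random. We approximate the probability that $v$ is in default by the solution of
\begin{equation}\label{eq:ode}
m_v'=F_v-m_v,\qquad m_v(0)=x_v(0),
\end{equation}
where $F_v$ is the expectation of $f_v$ on independent bits with means $m_{u_1(v)},\dots,m_{u_d(v)}$. We write $\partial_iF_v$ for its derivative in the $i$-th mean, and put
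\[ V_v=m_v(1-m_v),\qquad \alpha_v=m_v(1-F_v)+(1-m_v)F_v . \]
We call $V_v$ the \textit{variance} of $v$. A bar denotes the average over all banks.

Differentiating gives
\begin{equation}\label{eq:V}
V_v'=\alpha_v-2V_v=F_v(1-F_v)-V_v+(F_v-m_v)^2 .
\end{equation}
The term $F_v(1-F_v)$ is the variance of $f_v$, which is at least the variance of its linear part. Hence
\begin{equation}\label{eq:grow}
V_v'+V_v\ge\sum_i(\partial_iF_v)^2\,V_{u_i(v)},\qquad\text{and in particular}\quad V_v(t-s)\le e^sV_v(t)\ \text{ for } 0\le s\le t.
\end{equation}
Also, $|\alpha_v'|\le d+1$. Integrating the first identity in \eqref{eq:V} over the last $\alpha_v(t)/(d+1)$ time units gives
\begin{equation}\label{eq:alpha}
V_v(t)\ge\frac{\alpha_v(t)^2}{6(d+1)}\qquad\text{for }t\ge1 .
\end{equation}

The next lemma allows the initial state to depend on the network in any way. This will let us restart the approximation exponentially many times.

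\begin{lemma}\label{lem:ode}
For all $T,\zeta>0$ there is a $c>0$ such that w.h.p.\ the network has the following property. For every initial state and every $t\le T$, we have $\E A(t)\le2\bar\alpha(t)+\zeta$, and each statement below holds with probability at least $1-e^{-cn}$ over the clocks.
\begin{enumerate}[(a)]
\item $|A(t)-\E A(t)|\le\zeta$, and the fraction of banks in default is within $\zeta$ of $\bar m(t)$.
\item The fraction of banks on which two independent runs disagree at time $t$ is within $\zeta$ of $2\bar V(t)$.
\item Resampling the clock of a given bank changes at most $\zeta n$ coordinates of $x(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a large $h$. For a bank $v$, consider the truncated process in which only the banks less than $h$ steps upstream of $v$ make updates. It can differ from the true process at $v$ or at an input of $v$ only if the clocks of $v_h,\dots,v_1$ ring in this order before time $T$, for some walk $v_h\to\dots\to v_1\to v$. This exceptional event has probability at most $(dT)^h/h!$.

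If the depth-$h$ neighborhood upstream of $v$ is a tree, then disjoint subtrees evolve independently in the truncated process. Its marginals thus solve \eqref{eq:ode} with the banks at depth $h$ held constant. The error from holding them constant is, at each other bank, at most the time integral of the summed errors at its inputs. At $v$ and its inputs it therefore tends to $0$ as $h\to\infty$. Two bits with means $m$ and $F$, however correlated, differ with probability at most $\min(m+F,\,2-m-F)\le2(m+F-2mF)$. With (P1), this proves the bound on $\E A(t)$, and shows that the means in (a) and (b) are as claimed up to an arbitrarily small error.

For concentration, discard all banks within $h$ steps downstream of a bank with out-degree above a large constant. By (P2), they form an arbitrarily small fraction. Each clock affects the truncated processes and exceptional events of only $O(1)$ remaining banks, so the bounded differences inequality gives (a) and (b). It also shows that few banks are exceptional in either run in (c), and apart from discarded and exceptional banks, only $O(1)$ banks can change.
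\end{proof}

For the initial state without defaults, the averages can be analyzed directly. Consider \eqref{eq:ode} on the infinite $d$-ary tree with independent default rules, started from $0$. Let $p(t)$, $z(t)$ and $\hat\alpha(t)$ be the expectations of $m$, $V$ and $\alpha$ at the root. By the truncation above and Chebyshev's inequality, $\bar m(t)$, $\bar V(t)$ and $\bar\alpha(t)$ converge to them in probability for every fixed $t$.

\begin{lemma}\label{lem:tree}
As $t\to\infty$, we have $p(t)\to p^*$. In a subcritical market, $z(t)\to0$ and $\hat\alpha(t)\to0$. In a supercritical market, $\inf_{t\ge1}z(t)>0$.
\end{lemma}

\begin{proof}
The trajectories of the inputs of the root are i.i.d.\ and independent of its rule. Hence $p'=\Phi(p)-p$, and $p(t)$ increases from $0$ to $p^*$.

Let the market be subcritical, and write $D=F-m=m'$. Then $D'=F'-D$ and $\E|F'|\le\lambda(p(t))\,\E|D|$, so $\E|D|\to0$ by Gr\"onwall's inequality. The Efron--Stein inequality gives $\E[F(1-F)]\le\lambda(p(t))z$. Thus \eqref{eq:V} yields $z'\le(\lambda(p(t))-1)z+\E D^2$, and $z\to0$. Finally, $\alpha\le2V+|D|$.

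Let the market be supercritical. Given the tree, the Efron--Stein inequality yields
\[ (\partial_iF)^2=\E(\Delta_if)^2-\Var(\Delta_if)\ge\E(\Delta_if)^2-4\sum_{j\ne i}V_{u_j}. \]
Averaging \eqref{eq:grow} now gives $z'\ge(\lambda(p(t))-1-4d^2z)\,z$. Since $\Phi(0)>0$, we have $z(t)>0$ for all $t>0$, and the claim follows from $\lambda(p^*)>1$.
\end{proof}

\subsection{Counting near-equilibria}

Over long times, the state becomes correlated with the network. We control this through a statement about all nearly consistent labelings at once.

Let $\Sigma$ be a finite alphabet. A \textit{labeling rule} computes a label for $v$ from $f_v$ and the labels of the inputs of $v$. A labeling $y\in\Sigma^B$ is \textit{$\eta$-consistent} if it agrees with the computed label at all but $\eta n$ banks. Let $\nu_y$ be its empirical distribution. For a distribution $\nu$ on $\Sigma$, let $G\nu$ be the distribution of the label computed from a random $f$ and i.i.d.\ input labels drawn from $\nu$.

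\begin{lemma}\label{lem:count}
For every $\zeta>0$ there is an $\eta>0$, depending only on $\zeta$ and $|\Sigma|$, such that for any fixed labeling rule:
\begin{enumerate}[(a)]
\item the expected number of $\eta$-consistent labelings is at most $e^{\zeta n}$ for large $n$, and that of $0$-consistent labelings is at most $(n+1)^{|\Sigma|}$;
\item w.h.p., every $\eta$-consistent labeling $y$ satisfies $\|\nu_y-G\nu_y\|_1\le\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed $y$ with $\nu_y=\nu$, the computed labels are i.i.d.\ with law $G\nu$. They form a given vector $y'$ with $\nu_{y'}=\nu'$ with probability $\exp(-nH(\nu')-n\,\mathrm{KL}(\nu'\|G\nu))$, where $H$ is entropy and $\mathrm{KL}$ is relative entropy. There are at most $e^{nH(\nu')}$ such $y'$. Each is within Hamming distance $\eta n$ of at most $e^{g(\eta)n}$ labelings $y$, where $g(\eta)\to g(0)=0$ as $\eta\to0$.

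A pair $(\nu,\nu')$ thus contributes at most $\exp(ng(\eta)-n\,\mathrm{KL}(\nu'\|G\nu))$ to the expectation. There are at most $(n+1)^{|\Sigma|}$ empirical distributions, which proves (a). If $\|\nu-G\nu\|_1>\zeta$ and $\eta\le\zeta/4$, then $\mathrm{KL}(\nu'\|G\nu)\ge\zeta^2/8$ by Pinsker's inequality. This proves (b) once $g(\eta)<\zeta^2/8$.
\end{proof}

The same proof applies if $f_v$ is replaced by any i.i.d.\ type from a finite set. As a first application, we show that almost consistent states are available in every market.

\begin{theorem}\label{th:exist}
In every market, w.h.p.\ the network has a state with $O(\sqrt{n\log n})$ updatable banks.
\end{theorem}

\begin{proof}
If $p^*\in\{0,1\}$, then a constant state is an equilibrium. Otherwise, let $j=\lfloor p^*n\rfloor$. The expected number of equilibria with $j$ defaults is $\Pr[\mathrm{Bin}(n,\Phi(j/n))=j]=\Omega(n^{-1/2})$. A pair of equilibria is a $0$-consistent labeling over four symbols, so the second moment is at most $(n+1)^4$. Hence an equilibrium exists with probability $\Omega(n^{-5})$.

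The minimum number of updatable banks over all states changes by at most $1$ when one bank redraws its rule and inputs. Since this minimum is $0$ with probability $\Omega(n^{-5})$, the bounded differences inequality shows that it is $O(\sqrt{n\log n})$ in expectation, and then also w.h.p.
\end{proof}

\section{Results}

We now prove the two sides of the threshold. An arc is \textit{pivotal in $x$} if its position is pivotal for the input values given by the state $x$.

\subsection{Fast settlement below the threshold}

We first show that near an equilibrium, no ordering can restart a large cascade.

\begin{lemma}\label{lem:trap}
In a subcritical market, $p^*$ has a neighborhood $U$ with the following property. For every $\sigma>0$ there is an $\eta>0$ such that w.h.p., from every $\eta$-equilibrium whose fraction of defaults lies in $U$, at most $\sigma n$ banks ever update, under any ordering.
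\end{lemma}

\begin{proof}
Choose $\kappa>0$ and $U$ with $\lambda\le1-4\kappa$ on $U$. We may assume $\sigma\le\kappa/d^2$ and $\eta\le\kappa\sigma$. Given a state $x$, start with the set of updatable banks, and repeatedly add any bank that has a pivotal arc, or two arcs, from the current set. No bank outside this closure ever updates: the first one to do so would have seen at most one changed position, and that position would not be pivotal.

The \textit{view} of a bank consists of its rule and the $x$-values of its inputs. Label each bank by its status and its view. For small $\eta$, Lemma~\ref{lem:count}(b) shows that w.h.p.\ every $\eta$-equilibrium has \textit{typical} views: their empirical distribution is within $\kappa\sigma$ of the law of $(f,X)$, where the $X_i$ are independent with mean equal to the fraction of defaults.

Fix $x$ with its fraction of defaults in $U$, and condition on typical views that make $x$ an $\eta$-equilibrium. The views determine which banks are updatable and which arcs are pivotal. An arc of value $b$ still has an independent, uniformly random tail among the banks of status $b$.

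Explore the closure one bank at a time, revealing the arcs that leave each explored bank. Unexplored banks of equal status are exchangeable as tails. The successive arc sets revealed for each status therefore have the same joint law as under a fixed enumeration of the banks. Let $N(j_0,j_1)$ count the banks with a pivotal arc, or two arcs, from the first $j_0$ solvent and the first $j_1$ defaulting banks in such an enumeration. If the closure has more than $\sigma n$ banks, then in this coupling $N(j_0,j_1)\ge(1-\kappa)\sigma n$ for some $j_0+j_1=\lceil\sigma n\rceil$.

Each $N(j_0,j_1)$ is a sum of independent indicators. By \eqref{eq:up} and typicality, its mean is at most $(1-2\kappa)\sigma n+O(1)$. Hoeffding's inequality bounds the conditional probability of a large closure by $(n+1)e^{-\kappa^2\sigma^2n}$. We sum over $x$, using Lemma~\ref{lem:count}(a) with $\zeta=\kappa^2\sigma^2/2$.
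\end{proof}

\begin{theorem}\label{th:sub}
In a subcritical market, for every $\eps>0$ there is a $T$ such that the following holds w.h.p.
\begin{enumerate}[(a)]
\item There are at most $2Tn$ announcements up to time $T$. Afterwards, at most $\eps n$ banks ever update, however the remaining announcements are ordered.
\item From time $T$ on, the fraction of defaults is within $\eps$ of $p^*$, and two independent runs on the same network disagree on at most $\eps n$ banks.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:trap} with $\sigma=\eps/4$. By Lemmas~\ref{lem:ode} and~\ref{lem:tree}, for large $T$ the following holds w.h.p.: the state $x(T)$ is an $\eta$-equilibrium, its fraction of defaults lies in $U$ and within $\eps/2$ of $p^*$, and two runs disagree on at most $\eps n/2$ banks at time $T$. Now apply Lemma~\ref{lem:trap} to both runs. The number of clock rings up to time $T$ is w.h.p.\ at most $2Tn$.
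\end{proof}

\subsection{Exponential persistence above the threshold}

For the rest of the paper, the market is supercritical unless stated otherwise. By compactness, there are $\kappa\in(0,\frac12)$ and $\zeta_0>0$ such that $|\Phi(p)-p|\le\zeta_0$ implies both $\lambda(p)\ge1+2\kappa$ and $\kappa\le\Phi(p)\le1-\kappa$. Fix $a>0$ with $3ad^2\le\min(\kappa,\zeta_0/2)$. Then
\begin{equation}\label{eq:expand}
\text{the probability in \eqref{eq:low} is at least }(1+\kappa)\sigma\quad\text{if }|\Phi(p)-p|\le\zeta_0\text{ and }\sigma\le3a .
\end{equation}

The proof has two parts: variance forces many updatable banks, and updatable banks renew the variance. For the first part, we must rule out that the process has come to rest in a state that depends on the clocks.

\begin{lemma}\label{lem:overlap}
For every $\beta>0$ there is an $\eta>0$ such that for every $T$, w.h.p.\ the following holds. For every initial state and every $t\le T$, if $\bar V(t)>\beta$, then $\E A(t)\ge\eta$.
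\end{lemma}

\begin{proof}
We may assume $\beta\le a$. Two $2\eta$-equilibria together form a $4\eta$-consistent labeling. Mark the banks on which they disagree. By \eqref{eq:expand} and Lemma~\ref{lem:count}(b) with $\zeta<\min(\zeta_0,\kappa\beta)$, their distance cannot lie in $[\beta n,2\beta n]$ if $\eta$ is small. This choice of $\eta$ does not depend on $T$.

Suppose that $\E A(t)<\eta$. Take two independent families of clocks. For $j=0,\dots,n$, let $x^j$ be the state at time $t$ when the first $j$ banks use the second family and the others use the first. By Lemma~\ref{lem:ode}(a) and (c), with probability $1-o(1)$ all the $x^j$ are $2\eta$-equilibria, and consecutive ones are at distance at most $\beta n$. The distance from $x^0$ cannot jump over the forbidden interval, so $x^0$ and $x^n$ are at distance below $\beta n$. These are independent runs, so this contradicts Lemma~\ref{lem:ode}(b) when $\bar V(t)>\beta$.
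\end{proof}

The second part is the core of the proof. It is essential that $\beta$ does not depend on $\eps$.

\begin{lemma}\label{lem:rebound}
There is a $\beta>0$ with the following property. For every $\eps>0$ there are integers $1\le T_0<T_1$ such that w.h.p., every solution of \eqref{eq:ode} with $\bar\alpha(T_0)\ge\eps$ has $\bar V(t)>\beta$ at some integer time $t\in(T_0,T_1]$.
\end{lemma}

\begin{proof}[Proof sketch]
The complete proof is in Appendix~\ref{app}. Inequality \eqref{eq:expand} says that a randomly placed disturbance grows. However, the disturbance left by a long run is not randomly placed, and it could sit on banks whose changes soon die out.

We first show that a disturbance which is still present at time $T_0$ cannot be of this kind. It gives a small but fixed variance to a set of $2an$ banks, almost all of which receive a pivotal arc from the same set. We then show that any such set feeds another one, in which every bank is reached by two pivotal walks. By \eqref{eq:grow}, the variances carried by the two walks add up. As long as $\bar V\le\beta$, a time average of the variance therefore grows geometrically along these sets, which cannot continue forever.
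\end{proof}

\begin{theorem}\label{th:super}
In a supercritical market, there is a $c>0$ such that w.h.p.\ the process makes at least $e^{cn}$ announcements, and at least $cn$ banks are updatable before each of the first $e^{cn}$ of them.
\end{theorem}

\begin{proof}
Take $\beta$ from Lemma~\ref{lem:rebound}, and decrease it so that $\beta<\inf_{t\ge1}z(t)$. Take $\eta$ from Lemma~\ref{lem:overlap}, and let $\eps=\min(\eta,\Phi(0))/2$. Let $T_0,T_1$ be given by Lemma~\ref{lem:rebound} for $\eps/5$. Call an integer time $s$ \textit{busy} if $A(s)\ge\eps$.

For each integer $s\ge0$, restart \eqref{eq:ode} from $x(s)$, and apply Lemma~\ref{lem:ode} with $T=T_1$ and $\zeta=\eps/10$. By the Markov property and a union bound, there is a $c_1>0$ such that w.h.p.
\begin{equation}\label{eq:track}
\bigl|A(s+t)-\E[A(s+t)\mid x(s)]\bigr|\le\eps/10
\end{equation}
for all integers $0\le s\le e^{c_1n}$ and $0\le t\le T_1$.

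Time $0$ is busy w.h.p., as $A(0)$ tends to $\Phi(0)$. So is time $T_0$, because $\bar V(T_0)>\beta$ w.h.p., which gives $\E A(T_0)\ge2\eps$.

Now suppose that time $s+T_0$ is busy, with $0\le s\le e^{c_1n}$. By \eqref{eq:track} and Lemma~\ref{lem:ode}, the solution started from $x(s)$ has $\bar\alpha(T_0)\ge\eps/5$. Lemma~\ref{lem:rebound} gives an integer $t\in(T_0,T_1]$ with $\bar V(t)>\beta$. Lemma~\ref{lem:overlap} gives $\E[A(s+t)\mid x(s)]\ge2\eps$, so $s+t$ is busy by \eqref{eq:track}. Hence, up to time $e^{c_1n}$, consecutive busy times are at most $T_1$ apart.

It remains to cover the gaps. At a busy time, choose a maximal family of updatable banks $v$ for which the sets $\{v,u_1(v),\dots,u_d(v)\}$ are disjoint. If $X$ is the union of these sets, then every updatable bank lies in $X\cup\Out(X)$. By (P2), the family has $\Omega(n)$ members. Independently for each member, with probability at least $e^{-(d+1)T_1}$ no clock in its set rings during the next $T_1$ time units, and then it stays updatable. By Chernoff's bound, $\Omega(n)$ banks stay updatable throughout the gap, except with probability $e^{-\Omega(n)}$.

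A union bound gives a $c>0$ such that w.h.p.\ $A(t)\ge c$ for all $t\le e^{cn}$. During this period announcements occur at rate at least $cn$, so w.h.p.\ there are more than $e^{cn}$ of them.
\end{proof}

\subsection{Unit-weight networks}

Suppose that every bank has no external assets and owes one unit to an outside creditor. Each of its $d\ge2$ positions is independently a unit CDS with probability $b/d$, and is unused otherwise, where $0<b\le d$. The assets of a bank are then always an integer, so even under proportional payments every announced recovery rate is $0$ or $1$. This is exactly the reversible model of \cite{PW}, without any default costs.

\begin{corollary}\label{cor:unit}
In these networks, Theorem~\ref{th:sub} applies if $b<(1+1/d)^{d-1}$, and Theorem~\ref{th:super} applies if $b>(1+1/d)^{d-1}$. In particular, Theorem~\ref{th:super} applies if every bank holds exactly two CDSs.
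\end{corollary}

\begin{proof}
A bank defaults exactly if none of its CDSs pays, so $\Phi(p)=(1-bp/d)^d$. This function is decreasing and has a unique fixed point. Let $y=1-bp^*/d$. Then $y=1-(b/d)y^d$, so $y$ decreases with $b$, and $\lambda(p^*)=by^{d-1}=d(1-y)/y$ increases with $b$. It equals $1$ at $y=d/(d+1)$, that is, at $b=(1+1/d)^{d-1}$.
\end{proof}

As $d$ grows, the critical number of CDSs per bank tends to $e$. The same recursion produces this constant as the threshold for draws in games on Poisson trees \cite{HM}.

\section{Other Clearing Rules}

Papp and Wattenhofer propose to obtain stabilization by changing the update rule, for instance by making defaults irreversible or by freezing a bank after repeated defaults \cite{PW}. One may hope that some local modification also finds an almost consistent state. We show that within a bounded number of rounds, none does.

An \textit{$h$-round protocol} gives each bank an independent random seed. It determines the status of a bank from the part of the network, including the seeds, within distance $h$ of that bank. Arcs may be traversed in both directions, and the computation is unrestricted.

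\begin{theorem}\label{th:local}
In a subcritical market, for every $\eta>0$ some protocol with a bounded number of rounds outputs an $\eta$-equilibrium w.h.p. In a supercritical market, there is an $\eta>0$ for which no such protocol exists.
\end{theorem}

\begin{proof}
In the subcritical case, each bank simulates its truncated process from Lemma~\ref{lem:ode} up to a large time $T$. For large $h$, the output differs from $x(T)$ on an arbitrarily small fraction of the banks. The claim follows from Lemmas~\ref{lem:ode} and~\ref{lem:tree} and (P2).

In the supercritical case, let $s_1=\kappa/4$ and $\zeta<\min(\zeta_0,\kappa a/2,\kappa s_1)$. Choose $\eta$ so that Lemma~\ref{lem:count}(b) applies to $2\eta$-consistent labelings over four symbols. Suppose that an $h$-round protocol outputs an $\eta$-equilibrium w.h.p.

Give every bank a second, independent copy of its capital, weights, inputs and seed, and a uniform number $U_v\in[0,1]$. Let $x^s$ be the output when the banks with $U_v\le s$ use their second copy. Each of these networks has the original distribution. Let $s$ run through a finite grid from $0$ to $s_1$. By (P2) and the bound on in-degrees, if the grid is fine enough for $h$, then w.h.p.\ consecutive outputs differ on at most $an$ banks.

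For each grid point, the pair $(x^0,x^s)$ is w.h.p.\ a $2\eta$-consistent labeling of a network with $2d$ inputs per bank. Here the type of a bank consists of its two rules and the indicator of $U_v\le s$. Let $\sigma$ be the fraction of banks on which $x^0$ and $x^s$ disagree, and suppose $\sigma\le3a$. Under $G\nu$, the two computed values differ with probability at least $(1+\kappa)\sigma$ at an unchanged bank, by \eqref{eq:expand}. At a redrawn bank they are independent, and differ with probability at least $\kappa$. Lemma~\ref{lem:count}(b) gives
\[ \sigma+\zeta\ge(1-s)(1+\kappa)\sigma+s\kappa,\qquad\text{and hence}\qquad \kappa\sigma/2+s\kappa\le\zeta . \]
In particular $\sigma<a$. By induction along the grid, this holds at every grid point. At $s=s_1$, the last inequality contradicts the choice of $\zeta$.
\end{proof}

\appendix

\section{Renewal of the variance}\label{app}

This appendix proves Lemma~\ref{lem:rebound}. For a state $x$ and a set $S$ of banks, let $N_x(S)$ be the set of banks that receive a pivotal arc from $S$. We call $S$ \textit{$\rho$-supported in $x$} if $|S\setminus N_x(S)|\le\rho n$.

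\subsection{Merging pivotal walks}

We begin with a gap in the possible sizes of sets that are almost invariant under $N_x$.

\begin{lemma}\label{lem:gap}
There is an $\eta_0>0$ such that w.h.p., for every $\eta_0$-equilibrium $x$, no set $S$ with $an\le|S|\le3an$ satisfies $|S\,\triangle\,N_x(S)|\le\eta_0n$.
\end{lemma}

\begin{proof}
Otherwise $(x,\mathbf 1_S)$ is $2\eta_0$-consistent for the rule that applies $f_v$ to the first coordinate, and marks a bank if it has a marked pivotal position. This contradicts \eqref{eq:expand} and Lemma~\ref{lem:count}(b) with $\zeta<\min(\zeta_0,\kappa a)$.
\end{proof}

The next lemma passes from one supported set to another. The error decreases from $\rho$ to $\rho/2$, which allows us to repeat the step any number of times.

\begin{lemma}\label{lem:double}
There are an integer $k$ and a $\rho>0$ such that w.h.p.\ the following holds. Let $x$ be an $\eta_0$-equilibrium, let $S$ be $\rho$-supported in $x$ with $|S|\ge2an$, and let $E$ be any set of at most $\rho n$ banks. Then there is a set $S'$, $(\rho/2)$-supported in $x$ and with $|S'|\ge2an$, such that every bank in $S'$ is the end of two distinct pivotal walks of length $2k$ that start in $S$ and avoid $E$.
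\end{lemma}

\begin{proof}
All walks and distances in this proof use pivotal arcs, and we write $N=N_x$.

\textit{Roots.} Every bank in $S\cap N(S)$ chooses a parent in $S$ from which it receives a pivotal arc. Let $R$ consist of $S\setminus N(S)$ and one bank from each cycle of the parent relation. These cycles are disjoint. At most $\rho n$ of them are longer than $1/\rho$, and by (P1) only $o(n)$ are not. Thus $|R|\le3\rho n$, and all of $S$ is reachable from $R$ inside $S$.

\textit{Closure.} For some $0\le j<k$, at most $n/k$ banks are at distance exactly $j+1$ from $S$. Let $Q$ be the set of banks at distance at most $j$ from $S$. Then $|N(Q)\setminus Q|\le n/k$, and all of $Q$ is reachable from $R$ inside $Q$.

\textit{Cutting walks without merges.} Let $M$ be the set of banks in $Q$ that receive at least two pivotal arcs from $Q$. The \textit{height} of a bank in $Q$ is its distance from $R\cup M$ inside $Q$. A bank of $Q\setminus(R\cup M)$ receives exactly one pivotal arc from $Q$, and the height increases by $1$ along this arc.

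Let $Z$ consist of the smallest residue class of heights modulo $k$, together with all banks at distance at most $2k$ from $R\cup E$. Put $Q'=Q\setminus Z$. Every walk on $k$ banks of $Q'$ meets $M$, since otherwise its heights would cover all residues. By (P2), choosing first $k$ large and then $\rho$ small ensures that
\[ |Z|+|\Out(Z)|+n/k\le\min(\eta_0,a)\,n . \]

\textit{A single root.} Since $R\subseteq Z$, all of $Q'$ is reachable inside $Q'$ from $R'=Q'\cap\Out(Z)$. For $P\subseteq R'$, let $\Reach(P)$ be the set reachable from $P$ inside $Q'$. Then
\[ \Reach(P)\,\triangle\,N(\Reach(P))\ \subseteq\ R'\cup Z\cup(N(Q)\setminus Q). \]
By Lemma~\ref{lem:gap}, $|\Reach(P)|$ never lies in $[an,3an]$. Also, $|\Reach(R')|=|Q'|\ge an$. If every single root reached fewer than $an$ banks, then adding the roots one at a time would produce a size in $[an,2an)$. Hence some $r\in R'$ reaches more than $3an$ banks.

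Let $S'$ consist of those banks in $\Reach(\{r\})$ whose distance from $r$ inside $Q'$ is at least $k$. By (P2), only $o(n)$ banks are within distance $k$ of $r$. Thus $|S'|\ge2an$ and $|S'\setminus N(S')|=o(n)$.

\textit{The two walks.} Let $v\in S'$. The last $k$ banks on a shortest path from $r$ to $v$ in $Q'$ include a bank $w\in M$. Walk backwards from $v$ to $w$, and then along either of two pivotal arcs from $Q$ into $w$. This takes at most $k$ steps. Fewer than $k$ further steps lead back to $S$, where we follow parents until the total length is $2k$. As $v\notin Z$, neither walk meets $R\cup E$. So the parents always exist, and both walks avoid $E$.
\end{proof}

\subsection{Finding the first supported set}

Fix $k$ and $\rho$ as in Lemma~\ref{lem:double}. The \textit{rounding} of $m(t)$ is the state obtained by rounding each coordinate to a nearest bit.

\begin{lemma}\label{lem:seed}
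There is an $\eta_1>0$ such that for every $\eps\in(0,1]$ there are $T,\delta>0$ for which w.h.p.\ the following holds. Suppose that a solution of \eqref{eq:ode} has $\bar\alpha(t)\ge\eps$ at a time $t\ge T$, and that the rounding $x$ of $m(t)$ is an $\eta_1$-equilibrium. Then there is a set of at least $2an$ banks, $\rho$-supported in $x$, on which $V_v(t)\ge\delta$.
\end{lemma}

\begin{proof}
Extend each default rule to a function $f^*$ on $\{0,1,*\}^d$. Its value is $b\in\{0,1\}$ if all ways of replacing the stars by bits give $b$, and it is $*$ otherwise. Let $K=24(d+1)$, $\theta_0=\eps^2/K$ and $\theta_{i+1}=\theta_i^{2d}/K$. Take a large integer $I$, and put $\delta=\theta_I$ and $T=\ln(2/\delta)$.

For some $i<I$, at most $n/I$ banks have a variance $V_v(t)$ in the band $[\theta_{i+1},\theta_i)$. Define $y_v=*$ if $V_v(t)\ge\theta_i$, and $y_v=x_v$ otherwise. Let $Y$ be the set of stars.

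\textit{Step 1: $y$ is almost consistent for $f^*$.} Consider a bank $v$ such that neither $v$ nor any of its inputs lies in the band.

Suppose that $y_v\neq*$, but some completion of the input labels gives a value other than $x_v$. This completion has probability at least $\theta_i^d$ under the means $m(t)$. Hence $\alpha_v(t)\ge\theta_i^d/2$, and \eqref{eq:alpha} gives $V_v(t)\ge\theta_{i+1}$, a contradiction.

Suppose instead that $y_v=*$, but the input labels force a value $b$. Let $s=\ln(2/\theta_i)\le T$. By \eqref{eq:grow}, every input $u$ that is not a star has variance below $e^s\theta_{i+1}<1/4$ throughout $[t-s,t]$. So $m_u$ stays within $2e^s\theta_{i+1}$ of $x_u$, and $F_v$ stays within $2de^s\theta_{i+1}$ of $b$. Solving \eqref{eq:ode} gives
\[ V_v(t)\le|m_v(t)-b|\le e^{-s}+2de^s\theta_{i+1}<\theta_i , \]
which is again a contradiction.

By (P2), $y$ is therefore $\eta$-consistent with $\eta=1/I+C/\sqrt I$. We can make $\eta$ as small as we need by the choice of $I$.

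\textit{Step 2: $|Y|>3an$.} At least $\eps n/2$ banks have $\alpha_v(t)\ge\eps/2$, and by \eqref{eq:alpha} they are stars. So $\sigma=|Y|/n\ge\eps/2$. Suppose that $\sigma\le3a$. Choose $I$ so large that Lemma~\ref{lem:count}(b) applies to $y$ with $\zeta<\min(\zeta_0/2,\kappa\eps/2)$. Read each star as a marked $0$, and let $p=\nu_y(1)$. Then $|\Phi(p)-p|\le d\sigma+\zeta\le\zeta_0$. A star in a pivotal position produces a star, so \eqref{eq:expand} gives $G\nu_y(*)\ge(1+\kappa)\sigma>\sigma+\zeta$. This is a contradiction.

\textit{Step 3: a supported subset.} Let $J=\lceil1/\rho\rceil$, $Y_0=Y$ and $Y_{j+1}=Y\cap N_x(Y_j)$. These sets are decreasing. Since $x$ is a completion of $y$, every bank of $N_x(Y)$ at which $y$ is consistent belongs to $Y$. Hence $Y_{j+1}$ and $N_x(Y_j)$ differ only at banks where $y$ is inconsistent.

The labeling $(x,y,\mathbf 1_{Y_1},\dots,\mathbf 1_{Y_J})$ is thus $(\eta_1+\eta)$-consistent for the rule that applies $f_v$ to $x$, applies $f_v^*$ to $y$, and computes membership in each $N_x(Y_j)$ for $j<J$. Its alphabet does not depend on $\eps$. We can therefore fix $\eta_1$ in advance so that Lemma~\ref{lem:count}(b) applies to $2\eta_1$-consistent labelings with $\zeta=\min(\zeta_0,3a\kappa)$, and then require $\eta\le\eta_1$.

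If $|Y_j|\ge3an$, apply \eqref{eq:expand} with the marks of $Y_j$ randomly thinned to probability $3a$. This gives $|Y_{j+1}|/n\ge(1+\kappa)3a-\zeta\ge3a$. So all the sets $Y_0,\dots,Y_J$ have at least $3an$ banks. For some $j<J$ we have $|Y_j\setminus Y_{j+1}|\le\rho n$, and this $Y_j$ is the required set.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rebound}}

Variance reaches the next bank only after a delay. We use a moving time average that turns \eqref{eq:grow} into a discrete recursion with almost no loss.

Choose $\gamma\in(0,1)$ with $2(1-\gamma)^{2k}\ge3/2$, and then $\omega\in(0,1]$ with $(1+\omega^2)^{-1/2}>1-\gamma$. Put $L=\pi/(2\omega)$ and $\tau=\arctan(\omega)/\omega\le1$. For $t\ge L$, define
\[ W_v(t)=\int_{-L}^{L}\cos(\omega s)\,V_v(t+s)\,ds\ \le\ L/2 . \]
Integration by parts gives
\begin{align}
\int_{-L}^L\cos(\omega s)\,(V_v'+V_v)(t+s)\,ds
&=\sqrt{1+\omega^2}\int_{-L}^L\cos(\omega(s-\tau))\,V_v(t+s)\,ds \notag\\
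&\le\sqrt{1+\omega^2}\;W_v(t+\tau). \label{eq:window}
\end{align}
The inequality holds because $V_v\ge0$, and $\cos(\omega(s-\tau))$ is nonpositive on $[-L,-L+\tau]$ and nonnegative on $[L,L+\tau]$.

Let $\beta$ be small in terms of $d,k,\rho,\eta_0,\eta_1,\gamma$ and $\omega$, as required below. None of these constants depends on $\eps$. Given $\eps$, which we may assume is at most $1$, take $T$ and $\delta$ from Lemma~\ref{lem:seed}, and an integer $T_0\ge\max(T,L)$. Put
\[ \delta'=\delta\int_0^L\cos(\omega s)e^{-s}\,ds>0,\qquad t_i=T_0+2k\tau i . \]
Choose an integer $\ell\ge1$ with $(3/2)^\ell\delta'>L/2$, and let $T_1=\lceil t_\ell+L\rceil$. Suppose for a contradiction that $\bar\alpha(T_0)\ge\eps$, but $\bar V(t)\le\beta$ at all integer times in $(T_0,T_1]$. Let $x^i$ be the rounding of $m(t_i)$.

\textit{One time window.} Fix $0\le i<\ell$, and let $t^+=\lceil t_{i+1}+L\rceil$. At most $\sqrt\beta\,n$ banks have $V_v(t^+)>\sqrt\beta$. Let $E_i$ consist of these banks and their out-neighbors. For small $\beta$, (P2) gives $|E_i|\le\min(\rho/2,\eta_0,\eta_1)\,n$.

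Let $v\notin E_i$. The window $[t_i-L,t^+]$ has length between $2$ and $2L+2k+1$. By \eqref{eq:grow}, the values of $m$ at $v$ and at its inputs stay within $O(\sqrt\beta)$ of $x^i$ throughout this window. For small $\beta$, this has three consequences.
\begin{enumerate}[(i)]
\item Bank $v$ is not updatable in $x^i$, since otherwise $m_v'$ would stay near $1$ or near $-1$ throughout the window. So $x^i$ is a $\min(\eta_0,\eta_1)$-equilibrium.
\item The pivotal arcs into $v$ are the same in $x^i$ and in $x^{i+1}$.
\item On every pivotal position $j$ of $v$, we have $(\partial_jF_v)^2\ge1-O(\sqrt\beta)$ throughout the window. By \eqref{eq:grow} and \eqref{eq:window}, for $t_i\le t\le t_{i+1}-\tau$,
\begin{equation}\label{eq:rec}
W_v(t+\tau)\ge(1-\gamma)\sum_{u\to v\text{ pivotal in }x^i}W_u(t).
\end{equation}
\end{enumerate}

\textit{Induction.} We claim that for every $i\le\ell$ there is a set $S_i$ of at least $2an$ banks, $\rho$-supported in $x^i$, on which $W_v(t_i)\ge(3/2)^i\delta'$.

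For $i=0$, Lemma~\ref{lem:seed} applies by (i). It gives a supported set with $V_v(T_0)\ge\delta$, and \eqref{eq:grow} then gives $W_v(T_0)\ge\delta'$.

For the inductive step, let $S_{i+1}$ be the set provided by Lemma~\ref{lem:double} for $x^i$, $S_i$ and $E_i$. It is $(\rho/2)$-supported in $x^i$, so by (ii) it is $\rho$-supported in $x^{i+1}$. For $v\in S_{i+1}$, expand \eqref{eq:rec} $2k$ times, and keep only the terms of the two walks from $S_i$. This gives
\[ W_v(t_{i+1})\ge2(1-\gamma)^{2k}(3/2)^i\delta'\ge(3/2)^{i+1}\delta' . \]

At $i=\ell$, we obtain a bank with $W_v(t_\ell)>L/2$, which is impossible. This proves Lemma~\ref{lem:rebound}. \qed

\end{document}
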